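# Stochastic gradient descent leaves only logarithmically many support vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An over-parametrized classifier can stop at many zero-loss configurations, and mini-batch noise is believed to steer it toward wide ones. Mignacco and Urbani measured this width by the number of support vectors at the end of training, and observed that it decreases with the noise of stochastic gradient descent (SGD). We prove that the effect is discontinuous. We study their model, a linear classifier trained with the squared hinge loss on a Gaussian mixture in dimension $N$, throughout the satisfiable phase. Gradient descent ends on a number of support vectors proportional to $N$, and becomes isostatic at the satisfiability threshold. Vanilla and persistent SGD end on at most $(2+o(1))\log_2N$ support vectors, however weak the noise. The local density of solutions is exponentially small for gradient descent and at least $N^{-2-o(1)}$ for SGD. The fraction of support vectors of SGD also vanishes when the thermodynamic limit is taken first. The logarithmic bound follows from a selection rule valid for any generic dataset: the Gram matrix of the support vectors of SGD has an entrywise nonnegative inverse.

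*Introduction –* When a network can fit its training set in many ways, the algorithm decides which solution is returned. SGD is widely reported to find wider solutions than full-batch gradient descent (GD) [1]. Proofs of such a bias typically use label noise or a nonlinear parametrization [2], and the direction of the bias can depend on the data [3]. For linear models, the classical results show no difference between the two algorithms. They reach the same interpolator in least squares, and the same maximum-margin direction with the logistic loss [4].

Mignacco and Urbani [5] found a linear and convex problem in which the noise does matter. With the squared hinge loss, the solutions form a polyhedron and training ends on its boundary. The samples whose constraints are tight there are the *support vectors*. The fewer they are, the wider the region of solutions in front of the endpoint. Using simulations and dynamical mean-field theory (DMFT), these authors reported that the fraction of support vectors approaches a finite value, which is smaller for noisier algorithms. Zhang and Martiniani later observed a bias of SGD toward flat minima in particle systems [6].

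The theory of this endpoint is incomplete even for GD. Hwang and Ikeda found an extensive number of tight constraints in simulations of the spherical perceptron [7]. Manacorda and Zamponi expressed the long-time response of DMFT in terms of this number, but left the number itself undetermined [8]. The DMFT of SGD [9] is now rigorous on bounded time intervals [10, 11], which does not give access to the endpoint. For the closely related Kaczmarz methods, linear convergence [12] and convergence to a single face [13] are known. We know of no result on the dimension of that face.

In this work, we show that any amount of mini-batch noise reduces the number of support vectors from order $N$ to at most order $\log N$. The separation holds at every sample complexity in the satisfiable (SAT) phase and at arbitrarily small learning rates. We also show that the limiting fraction studied in [5] is exactly zero for SGD.

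## I. Model and Methods

The training set consists of $M=\lfloor\alpha N\rfloor$ independent samples $x_\mu\sim\mathcal N(y_\mu e,\Delta I_N)$, with labels $y_\mu=\pm1$ and $e=(1,\dots,1)/\sqrt N$. We set $\zeta=\Delta^{-1/2}$ and absorb a factor $\sqrt\Delta$ in the weights. The margin of sample $\mu$ is then
$$h_\mu=z_\mu\cdot w,\qquad z_\mu=\frac{g_\mu+\zeta e}{\sqrt N},\qquad g_\mu\sim\mathcal N(0,I_N).\tag{1}$$
Let $Z$ be the matrix with rows $z_\mu$, let $G=ZZ^\top$, and let $G_T$ be the principal submatrix of $G$ on a set $T$ of samples.

Given a target margin $\kappa>0$, the residuals are $r_\mu=\kappa-h_\mu$ and the forces are their positive parts $f_\mu=r_\mu^+$. The loss is $|f|^2/2$, and it vanishes on the polyhedron $\mathcal P=\{w:\ h_\mu\ge\kappa\ \forall\mu\}$. The dynamics is
$$w(t+1)=w(t)+Z^\top p(t),\qquad p_\mu(t)=\eta\,s_\mu(t)f_\mu(t).\tag{2}$$
Here $\eta=\Delta\,\mathrm dt$, where $\mathrm dt$ is the learning rate of [5]. The initial condition is $w(0)\sim\mathcal N(0,q_0I_N)$ with $q_0>0$. The data, the initial condition and the mini-batches are independent.

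GD corresponds to $s_\mu\equiv1$. By SGD we mean that the histories $s_\mu(\cdot)\in\{0,1\}$ are independent copies of a process satisfying, for some $\beta>0$,
$$\beta\le\mathbb P\big(s(t)=1\mid s(0),\dots,s(t-1)\big)\le1-\beta.\tag{3}$$
This includes vanilla SGD with any batch fraction $b\in(0,1)$. It also includes persistent SGD, in which $s$ is a two-state Markov chain with transition probabilities in $(0,1)$.

Writing $\gamma$ for a standard Gaussian variable, define
$$\alpha_c(x)=\max_{|\rho|\le1}\frac{1-\rho^2}{\mathbb E\big[((\gamma+x-\zeta\rho)^+)^2\big]}.\tag{4}$$
The SAT phase is $\alpha<\alpha_c:=\alpha_c(0)$ [14]. For the Gaussian mixture we always assume
$$0<\alpha<\alpha_c,\qquad 0<\eta\,\big(1+(1+\zeta)\sqrt\alpha\big)^2<1.\tag{5}$$
The second condition ensures $\eta\|G\|<1$ at large $N$. Both hold for the support-vector experiments of [5], where $\alpha=\Delta=0.5$ and $\mathrm dt=0.2$.

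We consider three observables. The first is the fraction $c_N(t)$ of samples with $h_\mu(t)<\kappa$. The other two are the set of support vectors and the local density of solutions:
$$S=\{\mu:\ h_\mu(\infty)=\kappa\},\qquad \Omega=\lim_{\epsilon\to0}\frac{\operatorname{vol}\big(\mathcal P\cap \mathrm{Ball}(w(\infty),\epsilon)\big)}{\operatorname{vol}\mathrm{Ball}(w(\infty),\epsilon)}.\tag{6}$$
The abbreviation w.h.p. means with probability tending to one as $N\to\infty$, the other parameters being fixed.

## II. Results

We begin with the endpoint of SGD.

**Theorem 1.** *For every $\epsilon>0$, the following holds w.h.p. over the training set. Almost surely over the initial condition and the mini-batches, SGD converges and*
$$|S|\le(2+\epsilon)\log_2N,\qquad \Omega\ge N^{-2-\epsilon}.$$

In this theorem $\beta$ may depend on $N$. For instance, it applies to $b=1-1/M$, where on average a single sample is left out at each step. When no sample is ever left out, the outcome is very different.

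**Theorem 2.** *(a) There are $c_*>0$ and $t_*$, independent of $N$, such that w.h.p. GD converges and*
$$c_N(t)\ge c_*\quad\forall t\ge t_*,\qquad |S|\ge c_*M,\qquad \Omega\le e^{-c_*N}.$$
*(b) Suppose that the condition on $\eta$ in (5) holds at $\alpha=\alpha_c$. For every $\epsilon>0$ and all $\alpha<\alpha_c$ close enough to $\alpha_c$, w.h.p. GD ends with $(1-\epsilon)N\le|S|\le N$.*

Near the threshold, GD is therefore isostatic: it has about one tight constraint per degree of freedom. On the same data, SGD ends on a face of $\mathcal P$ of dimension $N-O(\log N)$.

Theorem 1 takes $t\to\infty$ first, and its proof uses mini-batch sequences that are very rare at large $N$. The next result shows that all but a small fraction of the constraints are released in a time independent of $N$.

**Theorem 3.** *Consider SGD with a sampling law independent of $N$. For every $\epsilon>0$ there are $T$ and $\epsilon'>0$ such that, w.h.p., all but $\epsilon M$ samples satisfy $h_\mu(t)\ge\kappa+\epsilon'$ for all $t\ge T$. In particular, with the inner limit in probability,*
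$$\lim_{t\to\infty}\lim_{N\to\infty}c_N(t)=0.$$

Theorem 1 rests on a selection rule that does not require random data.

**Theorem 4.** *Let $z_1,\dots,z_M$ be any vectors such that $\mathcal P\ne\emptyset$ and no entry of $G$ vanishes. Suppose that, for every $w$, the vectors with $z_\mu\cdot w=\kappa$ are linearly independent. If $\eta\|G\|<1$ and $w(0)$ has a density, then almost surely SGD converges and $G_S^{-1}$ has no negative entry.*

The reason is as follows. If SGD is to end with support set $S$, the total future update of each sample is already determined, and equals the corresponding entry of $G_S^{-1}r_S(t)$. Updates are nonnegative, so this vector must stay nonnegative whichever mini-batches come next. We show that this forces $G_S^{-1}\ge0$. GD has a single future and escapes the argument. A weaker sign condition, $G^{-1}\mathbf 1>0$, appears in the study of hard-margin classifiers for which every sample is a support vector [15].

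For Gaussian data, $G_S^{-1}\ge0$ forces the vectors of $S$ to be pairwise almost obtuse. Such a set is a clique in a random graph of edge density close to $1/2$, which gives the bound $2\log_2N$.

For GD we use the Rayleigh quotient $f\cdot Gf/|f|^2$, which is the squared unbalanced force of [7]. It never increases, and we prove that it falls below one in a time independent of $N$. A sparse force vector has quotient close to one, so the forces can never become sparse afterwards.

Appendix A collects preliminary estimates. Appendices B and C prove Theorems 4 and 1. Appendix D sets up the DMFT, and Appendices E and F prove Theorems 3 and 2.

## III. Discussion

We have shown that mini-batch sampling alone produces an exponential separation in the local density of solutions, in a convex problem and with no label noise. This confirms the link between noise and width proposed in [5]. It also shows that the positive fractions measured there for SGD are values at the stopping threshold of the simulation, and tend to zero as training continues.

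The quantity $\Omega$ describes an infinitesimal neighborhood of the endpoint. A sample released late has a very small final gap, so our results make no claim about test error or about perturbations of a prescribed size. Theorem 3 gives no rate, and the dependence of the release time on the batch size and the persistence time remains open. We also do not know whether the typical number of support vectors of SGD grows with $N$ at all.

## Appendix A: Geometry of the training set and convergence

Throughout, $C$ denotes a constant that may change from line to line. We fix $L$ with $(1+(1+\zeta)\sqrt\alpha)^2<L<1/\eta$. We use three Gaussian facts.

First, the singular values of a $k\times N$ standard Gaussian matrix, viewed as a map on $\mathbb R^k$, lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ [16].

Second, let $X,g,g'$ have independent standard Gaussian entries. For compact index sets and continuous $\psi$, Gordon's inequality [17] states that
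$$\mathbb P\Big(\min_a\max_u\,[a\cdot Xu+\psi(a,u)]<x\Big)\le2\,\mathbb P\Big(\min_a\max_u\,[\,|u|\,g\cdot a+|a|\,g'\cdot u+\psi(a,u)]\le x\Big).$$

Third, let $Y\in\mathbb R^j$ be centered Gaussian, with covariance within $\theta$ of $I$ in operator norm. Comparing its density with those of $\mathcal N(0,(1\pm\theta)I)$ gives, for small $\theta$ and $|x_i|\le2\theta$,
$$(\tfrac12-C\theta)^j\le\mathbb P(Y_i\le x_i\ \forall i)\le(\tfrac12+C\theta)^j.\tag{A1}$$

**Lemma 1.** *Fix $\epsilon\in(0,1)$. There are $\delta,\theta,\delta'>0$ such that the following hold w.h.p.*

1. *$\|G\|\le L$, and $\|G_T-I\|\le C\sqrt{(k/N)\log(\mathrm eM/k)}$ for every $k$ and every $T$ of size $k$.*
2. *$|Z^\top a|\ge\delta|a|$ for all $a\ge0$. In particular $\mathcal P\neq\emptyset$.*
3. *Every set of $n=\lceil(2+\epsilon)\log_2N\rceil$ samples contains an acute pair, meaning $\mu\ne\nu$ with $G_{\mu\nu}>\theta/\sqrt N$.*
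4. *For fixed $x>0$ with $\alpha>\alpha_c(x)$, the set $\mathcal P$ has no point of norm at most $\kappa\sqrt N/x$.*
5. *$|Z^\top a|\ge\delta'|a|$ whenever $a$ has at most $(1-\epsilon)N$ nonzero entries. The constant $\delta'$ depends only on $\epsilon,L,\alpha_c$.*

*Proof.* (1) On $k$ rows, the mean of $Z$ has norm $\zeta\sqrt{k/N}$. Apply the first Gaussian fact, with a union bound over at most $(\mathrm eM/k)^k$ sets of each size $k$.

(2) Write $\sqrt NZ=(\tilde g+\zeta\mathbf 1,\,X)$ in a basis starting with $e$. Let $\rho$ attain the maximum in (4) at $x=0$. Then
$$\sqrt N|Z^\top a|\ge\rho\,a\cdot(\tilde g+\zeta\mathbf 1)+\max_{|u|=\sqrt{1-\rho^2}}a\cdot Xu.$$
Minimize over unit $a\ge0$ and apply Gordon's inequality. The auxiliary problem has value at least
$$\sqrt{1-\rho^2}\,|g'|-\big|(\rho\tilde g+\sqrt{1-\rho^2}\,g+\zeta\rho\mathbf 1)^-\big|.$$
Divided by $\sqrt N$, this tends to a positive constant because $\alpha<\alpha_c$. Thus the convex hull of the $z_\mu$ avoids the origin, and a multiple of a separating vector lies in $\mathcal P$.

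(3) This is the usual first-moment bound for cliques; see [18] for random geometric graphs. W.h.p., $|\zeta z_\mu\cdot e|\le\theta$ for all $\mu$ and $\|G_T-I\|\le\theta$ for all $|T|\le n$. Reveal $n$ given samples one at a time. Given the first $j$, the vector $(\sqrt NG_{i,j+1})_{i\le j}$ is Gaussian with means $\zeta z_i\cdot e$ and covariance $G_{\{1,\dots,j\}}$. By (A1), the expected number of $n$-sets that satisfy these two bounds and contain no acute pair is at most $M^n(\frac12+C\theta)^{n(n-1)/2}$. This tends to zero for small $\theta$.

(4) Such a point gives a unit vector $(\rho,u)$ for which
$$\max_{a\ge0,\,|a|=1}a\cdot\big((x-\zeta\rho)\mathbf 1-\rho\tilde g-Xu\big)\le0.$$
Apply Gordon's inequality to the minimum over $(\rho,u)$. The auxiliary value, divided by $\sqrt N$, tends to
$$\min_{|\rho|\le1}\Big[\sqrt{\alpha\,\mathbb E[((\gamma+x-\zeta\rho)^+)^2]}-\sqrt{1-\rho^2}\Big]>0.$$

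(5) For a fixed unit $a$, the vector $Z^\top a$ is Gaussian with covariance $I/N$, so $\mathbb P(|Z^\top a|\le2\delta')\le(C\delta')^N$. The unit vectors in question have a $\delta'/\sqrt L$-net of size at most $2^M(3\sqrt L/\delta')^{(1-\epsilon)N}$. For small $\delta'$, a union bound concludes. ∎

The convergence argument is the standard one [12].

**Lemma 2.** *Fix data with $\|G\|\le L<1/\eta$ that satisfy Lemma 1(2). For GD and SGD there are $C$ and $\vartheta<1$, depending only on $\eta,L,\delta,\beta$, such that*
$$\mathbb E\big[|f(t+k)|^2\mid\text{history before step }t\big]\le C\vartheta^{2k}|f(t)|^2.\tag{A2}$$
*Hence, almost surely, $|p(t)|$ decays exponentially and $w(t)$ converges to a point of $\mathcal P$.*

*Proof.* Let $w^*$ be the projection of $w(t)$ on $\mathcal P$, and let $d(t)=|w^*-w(t)|$. Then $w^*-w(t)=Z^\top a$, where $a\ge0$ is supported on constraints tight at $w^*$. Hence $d^2=a\cdot r\le d|f|/\delta$, and
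$$\delta\, d\le|f|\le\sqrt L\,d.$$
Expanding $|w(t+1)-w^*|^2$ gives
$$d(t+1)^2\le d(t)^2-2p\cdot f+L|p|^2\le d(t)^2-\eta\sum_\mu s_\mu f_\mu^2.$$
The conditional mean of the right side is at most $(1-\eta\beta\delta^2)d(t)^2$, with $\beta=1$ for GD. This gives (A2), and the last claim follows by Borel–Cantelli. ∎

## Appendix B: Derivation of the selection rule

We prove Theorem 4. In this appendix, constants may depend on the data. We take $L=\|G\|$. Lemma 2 applies, because $w\cdot Z^\top a\ge\kappa|a|_1$ for $w\in\mathcal P$ and $a\ge0$.

**Support vectors are updated infinitely often –** Let $S'$ be the set of samples with $p_\mu(t)>0$ infinitely often. Clearly $S'\subset S$. After some time $t_0$ only $S'$ is updated, so $w(\infty)$ is the orthogonal projection of $w(t_0)$ on $\{h_\mu=\kappa\ \forall\mu\in S'\}$.

For a fixed mini-batch, step (2) is the identity plus a strict contraction, hence bi-Lipschitz. So $w(t_0)$ has a density for each fixed $t_0$. By the independence assumption, any other constraint is tight only on a proper affine subspace of the affine space above, possibly empty. A union over the countably many pairs $(S',t_0)$ gives $S'=S$ almost surely.

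**Safe states –** Fix now a nonempty set $S$ and a time $t_0$. Let $E$ be the event that the samples updated at times $t\ge t_0$ are those of $S$, each of them infinitely often. It suffices to show that $\mathbb P(E)>0$ implies $G_S^{-1}\ge0$. In this case $G_S$ is invertible, and we define
$$a(t)=G_S^{-1}r_S(t).$$
This vector is known before step $t$. On $E$, for $t\ge t_0$, we have $r_S(\infty)=0$ and therefore
$$a(t)=\sum_{u\ge t}p_S(u)>0.\tag{B1}$$

A step with mini-batch $B\subset S$ acts on $a$ by
$$T_B\,a=a-\eta\,\mathbf 1_B\,(G_Sa)^+.$$
Call $a$ *$k$-safe* if every composition of at most $k$ of these maps leaves it nonnegative. If $t\ge t_0$ and $a(t)$ is not $k$-safe, then by (3) and (B1) the conditional probability of $E$ is at most $1-\beta^{Mk}$. By Lévy's zero–one law, this conditional probability tends to one on $E$. Hence, almost surely on $E$, for every $k$ the vector $a(t)$ is $k$-safe at all large $t$. We work on $E$ and at large times from now on.

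**No coordinate is negligible –** We claim that, for every $\nu\in S$,
$$\limsup_{t\to\infty}\ a_\nu(t)/|a(t)|>0.\tag{B2}$$

Applying $T_{\{\nu\}}$ twice to a 2-safe state gives $a_\nu\ge\eta(2-\eta L)r_\nu^+$. Since $2-\eta L>1$,
$$a_\nu(t+1)\ge a_\nu(t)/C.\tag{B3}$$
The coordinate $a_\nu$ is positive, decays exponentially, and changes only when $r_\nu>0$. Therefore the times with $r_\nu(t)>0$ have positive lower density.

Call step $u$ *large* if its mini-batch contains the first sample of $S$ with maximal residual. For $a\ge0$ we have $\delta^2|a|^2\le a\cdot G_Sa\le|a|\,|(G_Sa)^+|$. So a large step has $|p(u)|\ge|a(u)|/C$.

Each step is large with conditional probability at least $\beta$. Apply the martingale law of large numbers to each residue class modulo $j$. It shows that the times with no large step among the preceding $j$ have upper density at most $(1-\beta)^j$. For some $j$, there are thus infinitely many $t$ such that $r_\nu(t)>0$ and some step in $[t-j,t)$ is large.

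Next, let $G_{\min}=\min|G_{\mu\mu'}|>0$. We show that if $a(u)$ is 3-safe, then
$$r_\nu(u+1)+G_{\min}(1-\eta L)\,|p(u)|\le a_\nu(u)/\eta.\tag{B4}$$
Let $B=\{\mu:\ p_\mu(u)>0,\ G_{\nu\mu}<0\}$. Write $p(u)=p'+p''$, where $p'$ is the restriction to $B$.

- Applying $T_B$ to $a(u)$ leaves $\nu$ with residual $r_\nu(u+1)+(Gp'')_\nu\ge r_\nu(u+1)+G_{\min}|p''|$.
- A second application of $T_B$ makes the update $((I-\eta G_B)p')^+$. Pairing it with $p'\ge0$ shows that its norm is at least $(1-\eta L)|p'|$. So it raises the residual of $\nu$ by at least $G_{\min}(1-\eta L)|p'|$.

Neither application changes $a_\nu$, since $\nu\notin B$. A final application of $T_{\{\nu\}}$ must leave $a_\nu$ nonnegative, which gives (B4).

Take one of the times $t$ found above, and let $t-j\le u<t$. Since $r_\nu(t)>0$, we have $-r_\nu(u+1)\le L\sum_{u<v<t}|p(v)|$. Combining this with (B3) and (B4),
$$|p(u)|\le C^{j+1}a_\nu(t)+C\sum_{u<v<t}|p(v)|.$$
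Backward induction on $u$ gives $|p(u)|\le C_j\,a_\nu(t)$ throughout the window. At the large step, $|p(u)|\ge|a(u)|/C\ge|a(t)|/C$. This proves (B2).

**A negative entry makes one coordinate negligible –** Suppose that $G_S^{-1}$ has a negative entry. Choose a vector $y$ with strictly positive entries such that $G_S^{-1}y$ has a negative entry. Let $x$ minimize $\frac12x\cdot G_Sx-y\cdot x$ over $x\ge0$.

The optimality conditions give $q:=G_Sx\ge y>0$. Moreover $x_\nu=0$ for some $\nu$, since otherwise $x=G_S^{-1}y$. For every $a\ge0$,
$$q\cdot a=x\cdot G_Sa\le|x|_1\max_{\mu\ne\nu}(G_Sa)_\mu^+.$$
Thus $T_{S\setminus\{\nu\}}$ multiplies $q\cdot a$ by at most $1-1/C$, and it leaves $a_\nu$ unchanged. Applying it $k$ times shows that every $k$-safe state satisfies
$$q_\nu a_\nu\le(1-1/C)^k\,q\cdot a.$$
Hence $a_\nu(t)/|a(t)|\to0$, which contradicts (B2). ∎

## Appendix C: The number of support vectors of SGD

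We prove Theorem 1. Gaussian data almost surely satisfy the genericity assumptions of Theorem 4. We work on the event of Lemma 1, and consider any set $S$ of size $k$ such that $H=G_S^{-1}\ge0$. Let $W=G_S-I$.

By Perron–Frobenius, $H$ has a nonnegative top eigenvector. Lemma 1(2) then gives $\|H\|\le\delta^{-2}$. Hence $\mathbf 1\cdot H\mathbf 1\le k\delta^{-2}$, and at least $k/2$ columns of $H$ have sum at most $2\delta^{-2}$.

Suppose that $k\ge4n$. On the indices of these columns, the graph of acute pairs has no independent set of size $n$. By the greedy bound on independent sets, some index $\nu$ has at least $k/(2n)-1\ge k/(4n)$ acute neighbors. Let $x\ge0$ be column $\nu$ of $H$, with its diagonal entry replaced by zero. From $G_SH=I$,
$$H_{\nu\nu}G_{\mu\nu}+x_\mu+(Wx)_\mu=0\qquad(\mu\ne\nu).\tag{C1}$$

We have $1/L\le H_{\nu\nu}\le\delta^{-2}$ and $|x|_1\le2\delta^{-2}$. By Lemma 1(1), the entries of $W$ are $O(\sqrt{\log N/N})$. By (C1), so are those of $x$, and hence $|x|^2\le C\sqrt{\log N/N}$. Using Lemma 1(1) again,
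$$|Wx|^2\le C\,\frac{k\log N}{N}\sqrt{\frac{\log N}{N}}.$$
On the other hand, (C1) gives $|(Wx)_\mu|\ge\theta/(L\sqrt N)$ at each acute neighbor. So $|Wx|^2\ge k/(CN\log N)$, a contradiction for large $N$.

Therefore $k<4n$. The identity $H=I-W+WHW$ and the sign of $H$ now give, for $\mu\ne\nu$ in $S$,
$$G_{\mu\nu}\le\delta^{-2}\|W\|^2\le C\,\frac{\log^2N}{N}<\frac{\theta}{\sqrt N}.$$
So $S$ contains no acute pair, and $k\le n-1\le(2+\epsilon)\log_2N$.

Finally, $\Omega$ is the probability that a vector with law $\mathcal N(0,G_S)$ is nonnegative. By (A1), $\Omega\ge(\frac12-o(1))^k$. Since $\epsilon$ is arbitrary, Theorem 1 follows. ∎

## Appendix D: The DMFT equations at long times

This appendix applies to both GD and SGD. From now on, $\|\cdot\|$ denotes the $L^2$ norm of a scalar random variable, and constants do not depend on time.

**Effective process –** The DMFT of [5, 9] reads, in discrete time,
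$$h(t+1)=(1-\Gamma(t))\,h(t)+\sum_{u<t}M_R(t,u)\,h(u)+p(t)+\xi(t),\tag{D1}$$
where $f=(\kappa-h)^+$ and $p=\eta sf$. The variable $h(0)\sim\mathcal N(0,q_0)$, the sampling process $s$ and the Gaussian process $\xi$ are independent, and
$$\mathbb E\xi(t)=\alpha\zeta^2\,\mathbb Ep(t),\qquad \operatorname{Cov}(\xi(t),\xi(u))=\alpha\,\mathbb E[p(t)p(u)]+\alpha^2\zeta^2\,\mathbb Ep(t)\,\mathbb Ep(u).\tag{D2}$$
With $D(t)=s(t)\mathbf 1\{h(t)<\kappa\}$, the kernels are
$$\Gamma(t)=\alpha\eta\,\mathbb ED(t),\qquad M_R(t,u)=\alpha\eta^2\,\mathbb E[D(t)Y(t,u+1)D(u)].$$
Here $Y(u,u)=1$ and
$$Y(t+1,u)=(1-\Gamma(t)-\eta D(t))\,Y(t,u)+\sum_{u\le v<t}M_R(t,v)Y(v,u).\tag{D3}$$
Thus $Y(t,u+1)=\partial h(t)/\partial\xi(u)$ and $Y(t,0)=\partial h(t)/\partial h(0)$. The response function $R(t,u)$ solves (D3) without the term $\eta D(t)$, with $R(u,u)=1$. Equation (D1) is equivalent to
$$h(t)=\omega(t)+\sum_{u<t}R(t,u+1)p(u),\qquad \omega(t)=R(t,0)h(0)+\sum_{u<t}R(t,u+1)\xi(u).\tag{D4}$$

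We use the following consequence of Theorem 3.2 of [10]. *For fixed times and any pseudo-Lipschitz function $\phi$ of order two, in probability as $N\to\infty$,*
$$\frac1M\sum_\mu\phi\big(h_\mu(0),\dots,h_\mu(t)\big)\to\mathbb E\phi\big(h(0),\dots,h(t)\big),\qquad\frac{w(t)\cdot w(u)}N\to\operatorname{Cov}(\omega(t),\omega(u)).\tag{D5}$$
That theorem concerns a centered Gaussian matrix, and we apply it conditionally on $w(0)$ and the mini-batches. The mean of $Z$ enters (2) only through the scalars $e\cdot w(t)/\sqrt N$ and $M^{-1}\sum_\mu p_\mu(t)$. By induction on $t$, they can be replaced by their deterministic limits. This changes the iterates by $o(\sqrt N)$, because the updates are Lipschitz, and it produces the terms in $\zeta$ in (D2).

Let $\sigma_t=\|f(t)\|$. Passing to the limit in (2), and in (A2) by Fatou's lemma, we obtain
$$\|h(t+1)-h(t)\|\le\eta L\sigma_t,\qquad\sigma_{t+1}\ge(1-\eta L)\sigma_t>0,\qquad\sigma_{t+k}\le C\vartheta^k\sigma_t.\tag{D6}$$
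Hence $h(t)$ converges almost surely and in $L^2$ to a limit $h(\infty)\ge\kappa$. Moreover $\|h(\infty)-h(t)\|+\|\xi(t)\|\le C\sigma_t$. We write
$$A=\{h(\infty)=\kappa\},\qquad c(t)=\mathbb P(h(t)<\kappa).$$

**Response functions –** Let $K(t,u)=\mathbb E[D(t)Y(t,u)]$. Let $U_u$ be the event that $D(v)=1$ for some $v\ge u$.

**Lemma 3.** *We have $M_R\ge0$ and $0\le Y\le R\le1$, and*
$$R(t,u)\ge1-\alpha\,\mathbb P(U_u),\qquad R(t+1,u)-R(t,u)=-\alpha\eta K(t,u).\tag{D7}$$
*Moreover, $h(t)$ has a density bounded by $C/\sigma_t$. In particular, $c_N(t)\to c(t)$ in probability.*

*Proof.* Since $\Gamma+\eta D\le\eta(\alpha+1)<1$, induction on $t$ gives $Y,M_R,R\ge0$. Comparing the recursions for $R$ and $Y$,
$$R(t,u)=Y(t,u)+\eta\sum_{u\le v<t}Y(t,v+1)D(v)R(v,u).$$
So $Y\le R$. Multiplying by $\alpha\eta D(t)$ and averaging gives the identity in (D7).

Fix $u$ and let $J(t)=\eta\sum_{u\le v<t}Y(t,v+1)D(v)$. It solves (D3) with the added source $\eta D(t)$ and with $J(u)=0$. Also,
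$$\sum_{u\le v<t}M_R(t,v)=\alpha\eta\,\mathbb E[D(t)J(t)].$$
If $J\le1$ up to time $t$, this sum is at most $\Gamma(t)$, and the recursion gives $J(t+1)\le1$. Averaging the recursion and using the same identity shows that $1-\alpha\mathbb EJ(t)$ solves the equation of $R(t,u)$. Thus $R(t,u)=1-\alpha\mathbb EJ(t)$. As $0\le J\le\mathbf 1_{U_u}$, the bounds on $R$ follow.

The density bound is clear at $t=0$. For $t\ge1$, let $\gamma$ be the standardization of $\xi(t-1)$. Condition on $h(0)$, on $s$, and on the part of $\xi$ independent of $\gamma$. All covariances in (D2) are nonnegative, so
$$\frac{\partial h(t)}{\partial\gamma}=\sum_{u<t}Y(t,u+1)\operatorname{Cov}(\xi(u),\gamma)\ge\sqrt{\operatorname{Var}\xi(t-1)}\ge\sigma_t/C.$$
This gives the density bound. ∎

**The final margin –** Choose a sequence $t_n\to\infty$ along which $R(t_n,u)$ converges for every $u$. Let $\chi(u)=\lim R(t_n,u+1)\in[0,1]$. By (D4) and (D6), $h(\infty)$ is a multiple of $h(0)$ plus $\sum_u\chi(u)(\xi(u)+p(u))$.

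Let $\mathcal F_t$ be generated by $h(0)$, by $\xi(u)$ for $u<t$, and by $s(u)$ for $u\le t$. Then
$$h(\infty)=\hat h_t+X_t+\Pi_t,\qquad\Pi_t=\sum_{u\ge t}\chi(u)p(u)\ge0.\tag{D8}$$
Here $\hat h_t$ is $\mathcal F_t$-measurable, and $X_t$ is $\sum_{u\ge t}\chi(u)\xi(u)$ minus its conditional mean. So $X_t$ is independent of $\mathcal F_t$, with a Gaussian law $\mathcal N(0,V_t)$. We have $\|\Pi_t\|+\sqrt{V_t}\le C\sigma_t$.

By (D2), $\operatorname{Var}(\sum b_u\xi(u))\ge\alpha\|\sum b_up(u)\|^2$ for bounded coefficients $b_u$. Take $b_u=\chi(u)$ for $u>t$, and minimize over $b_0,\dots,b_t$. Since $p(0),\dots,p(t)$ are $\mathcal F_t$-measurable, we get
$$V_{t+1}\ge\alpha\,\mathbb E\operatorname{Var}(\Pi_t\mid\mathcal F_t).\tag{D9}$$

**Lemma 4.** *We have $\alpha\,\mathbb P(A)<1$. If $\mathbb P(A)>0$, then $V_t>0$ for all $t$.*

*Proof.* Assume $\mathbb P(A)>0$, and let $\pi_t=\mathbb P(A\mid\mathcal F_t)$. Define $\psi(\pi)=\mathbb E[\gamma^2;\,|\gamma|\le x]$, where $x$ satisfies $\mathbb P(|\gamma|\le x)=\pi$. For any constant $y$, the variable $|\gamma-y|$ stochastically dominates $|\gamma|$. So the integral of $(\gamma-y)^2$ over any event of probability $\pi$ is at least $\psi(\pi)$.

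On $A$ we have $\Pi_t=\kappa-\hat h_t-X_t$. Hence $\operatorname{Var}(\Pi_t\mid\mathcal F_t)\ge V_t\,\psi(\pi_t)$, and (D9) gives
$$V_{t+1}\ge\alpha V_t\,\mathbb E\psi(\pi_t).$$
The factor $\mathbb E\psi(\pi_t)$ is positive, and it tends to $\mathbb P(A)$ by Lévy's zero–one law.

If $V_0=0$, then $\Pi_0=0$ by (D2), so $\chi\equiv0$. Then $h(\infty)$ would be a multiple of $h(0)$, contradicting $h(\infty)\ge\kappa$. Thus all $V_t$ are positive. Since $V_t\le C\vartheta^{2t}$, we conclude that $\alpha\mathbb P(A)\le\vartheta^2<1$. ∎

## Appendix E: The fraction of support vectors of SGD in the thermodynamic limit

We prove Theorem 3. Suppose that $\mathbb P(A)>0$. We derive two incompatible bounds on $V_t$.

**Upper bound –** On $A$, equation (D8) gives $X_t\le\kappa-\hat h_t$. So $\pi_t\le\Phi\big((\kappa-\hat h_t)/\sqrt{V_t}\big)$, where $\Phi$ is the Gaussian distribution function. Since $\pi_t\to1$ on $A$, we have $(\kappa-\hat h_t)/\sqrt{V_t}\to\infty$ almost surely on $A$. On the other hand,
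$$\|\mathbf 1_A(\kappa-\hat h_t)\|\le\|X_t+\Pi_t\|\le C\sigma_t.$$
Fatou's lemma gives
$$V_t=o(\sigma_t^2).\tag{E1}$$

**Lower bound –** The events $U_u$ decrease to a subset of $A$. By (D7) and Lemma 4, there is $\chi_0>0$ such that $\chi(u)\ge\chi_0$ for large $u$. For large $t$, therefore,
$$\Pi_t\ge\chi_0\,\eta\,s(t+1)\,(\kappa-h(t+1))^+.\tag{E2}$$

Given $\mathcal F_t$, the variable $h(t+1)$ is Gaussian and independent of $s(t+1)$. Let $m_t$ be its conditional mean. Its conditional variance is $\tau_t^2=\operatorname{Var}(\xi(t)\mid\mathcal F_t)\le C\sigma_t^2$. The argument for (D9), followed by (3), gives
$$\tau_t^2\ge\alpha\,\mathbb E\operatorname{Var}(p(t)\mid\mathcal F_{t-1})\ge\alpha\eta^2\beta(1-\beta)\,\sigma_t^2.$$
This is the only step of this appendix that fails for GD.

We have $\|\mathbf 1_A(m_t-\kappa)\|\le\tau_t+\|h(t+1)-h(\infty)\|\le C\sigma_t$ and $\mathbb E\Pi_t\le C\sigma_t$. By Markov's inequality, there is a constant $C_0$ such that the $\mathcal F_t$-measurable event
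$$\{m_t\le\kappa+C_0\sigma_t,\quad\mathbb E[\Pi_t\mid\mathcal F_t]\le C_0\sigma_t\}$$
has probability at least $\mathbb P(A)/2$. On this event, with conditional probability at least $1/C$, we have both $s(t+1)=1$ and $\kappa-h(t+1)\ge(C_0+1)\sigma_t/(\chi_0\eta)$. By (E2), $\Pi_t$ then exceeds its conditional mean by at least $\sigma_t$. So (D9) and (D6) give $V_{t+1}\ge\sigma_{t+1}^2/C$, which contradicts (E1). Hence $\mathbb P(A)=0$.

**Return to finite $N$ –** Choose $\epsilon'>0$ with $\mathbb P(h(\infty)\le\kappa+3\epsilon')<\epsilon/4$. For large $T$, (D5) shows that w.h.p. at most $\epsilon M/2$ samples have $h_\mu(T)\le\kappa+2\epsilon'$.

Let $\ell_\mu=\sum_{t\ge T}|h_\mu(t+1)-h_\mu(t)|$, so that $|\ell|\le\eta L\sum_{t\ge T}|f(t)|$. Divided by $\sqrt M$, this last sum converges in probability to $\sum_{t\ge T}\sigma_t$. Indeed, (D5) handles finitely many terms, and (A2) bounds the tail uniformly in $N$. For large $T$, it follows that w.h.p. at most $\epsilon M/2$ samples have $\ell_\mu>\epsilon'$. All remaining samples satisfy $h_\mu(t)\ge\kappa+\epsilon'$ for all $t\ge T$. ∎

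## Appendix F: The number of support vectors of GD

We prove Theorem 2. W.h.p. $f(0)\ne0$. Define
$$\lambda_t=\frac{f(t)\cdot Gf(t)}{|f(t)|^2},\qquad v_t=\frac{f(t)}{|f(t)|}.$$

**Monotonicity –** Rayleigh quotients are known to decrease along gradient flows of homogeneous convex functionals [19]. We need a discrete version.

Let $Q=I-\eta G$, which is positive definite. Write $f=f(t)$ and $f'=f(t+1)=(Qf-r^-)^+$. Then $0\le f'\le(Qf)^+$, with equality in the upper bound on the support of $f$. Hence
$$f\cdot Qf\le f\cdot f'\le|f|\,|f'|,\qquad|f'|^2\le f'\cdot Qf\le\sqrt{(f'\cdot Qf')(f\cdot Qf)}.$$
It follows that $f(t)$ never vanishes, and that $v_t\cdot v_{t+1}\ge(1-\eta\lambda_t)/(1-\eta\lambda_{t+1})$. We obtain
$$1-\eta\lambda_t\le\frac{|f(t+1)|}{|f(t)|}\le1-\eta\lambda_{t+1},\qquad|v_{t+1}-v_t|^2\le C(\lambda_t-\lambda_{t+1}).\tag{F1}$$

Since $|w(t+1)-w(t)|^2=\eta^2\lambda_t|f(t)|^2$, (D5) shows that $\lambda_t$ converges in probability to a constant $\bar\lambda_t$, where
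$$\operatorname{Var}(\omega(t+1)-\omega(t))=\alpha\eta^2\bar\lambda_t\sigma_t^2.\tag{F2}$$
The bounds (F1) pass to the effective process, with $v_t=f(t)/\sigma_t$. The main step is to show that $\bar\lambda_t<1$ for some $t$.

**An inequality for the quotient –** Let $k_t$ be the centered part of $K(t,0)h(0)+\sum_{u<t}K(t,u+1)\xi(u)$. By (D7), $\omega(t+1)-\omega(t)$ equals $\xi(t)-\alpha\eta k_t$ up to a constant. Equations (F2) and (D2) give
$$(\bar\lambda_t-1)\sigma_t^2+\frac2\eta\operatorname{Cov}(\xi(t),k_t)=\alpha\zeta^2(\mathbb Ef(t))^2+\alpha\|k_t\|^2.$$

Let $\varphi(c)=c\log(\mathrm e/c)$. The integral of $\gamma^2$ over an event of probability $c$ is at most $C\varphi(c)$. By Gaussian integration by parts and Cauchy–Schwarz,
$$\|k_t\|^2=-\mathbb E[f(t)k_t]\le C\sigma_t\|k_t\|\sqrt{\varphi(c(t))}.$$
Also $(\mathbb Ef(t))^2\le c(t)\sigma_t^2$. Since $K\ge0$, we can bound the covariance from below using (D2). This yields
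$$\bar\lambda_t-1+2\alpha\eta\sum_{u<t}K(t,u+1)\frac{\sigma_u}{\sigma_t}\,\mathbb E[v_uv_t]\le C\varphi(c(t)).\tag{F3}$$

Suppose, for a contradiction, that $\bar\lambda_t\ge1$ for all $t$. By (F1), $\sigma_{t+1}\le(1-\eta)\sigma_t$ and $\|v_{t+1}-v_t\|\to0$. From (F1) and (F3),
$$\|v_{t+1}-v_t\|^2\le C\varphi(c(t)),\tag{F4}$$
$$\sum_{n=0}^{t-1}\frac{K(t,t-n)}{(1-\eta)^n}\,\mathbb E[v_{t-n-1}v_t]\le C\varphi(c(t)).\tag{F5}$$
All terms in (F5) are nonnegative. We distinguish two cases.

**First case: $c(t)\to0$ –** If $t^3c(t)$ were bounded, (F4) would make $v_t$ converge in $L^2$ to a unit vector. This is impossible, since $v_t\to0$ in probability. So there are arbitrarily large $t$ at which $t^3c(t)$ exceeds one and all its earlier values.

At such a time, write $c=c(t)$. Then $c\ge t^{-3}$, and $c(u)\le8c$ for $t/2\le u\le t$. Consider $n\le c^{-1/4}\le t^{3/4}$. By (F4),
$$\|v_t-v_{t-n-1}\|\le C(n+1)\sqrt{\varphi(c)}=o(1).$$
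Dropping the memory term in (D3),
$$K(t,t-n)\ge c\,(1-\eta-8\alpha\eta c)^n=(1-o(1))\,c\,(1-\eta)^n.$$
So the left side of (F5) is at least $c^{3/4}/2$, while the right side is $Cc\log(\mathrm e/c)$. This is a contradiction.

**Second case: $c(t_j)\to c>0$ along a sequence $t_j\to\infty$ –** Outside $A$, we have $D(t)\to0$ almost surely. So $c\le\mathbb P(A)$, and $z:=\alpha c$ lies in $(0,1)$ by Lemma 4.

We first show that $\mathbb P(D(t+1)\ne D(t))\to0$. By (F1), $\sigma_{t+1}/\sigma_t$ has a limit $\rho>0$, and $\|f(t+1)-\rho f(t)\|=o(\sigma_t)$. At finite $N$, the increment of $h$ is $\eta Gf$. Hence, in the limit,
$$\big\|h(u+2)-h(u+1)-\rho\,(h(u+1)-h(u))\big\|=o(\sigma_u).$$
Summing over $u\ge t$ shows that, on $A$, $\kappa-h(t+1)=\rho\,(\kappa-h(t))$ up to an error of norm $o(\sigma_t)$. By the density bound of Lemma 3, the probability of a sign change on $A$ tends to zero. This proves the claim.

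Thus $D$ is constant on any window of fixed length ending at $t_j$, with probability tending to one. Let $Y^1\in[0,1]$ be the deterministic solution of (D3) with $D\equiv1$ and the same kernels. Within such a window,
$$\Gamma(t)=\eta z+o(1),\qquad K(t,u)=c\,Y^1(t,u)+o(1),\qquad M_R(t,u)=z\eta^2\,Y^1(t,u+1)+o(1).$$
By induction on $t-u$, we get $Y^1(t,u)\to y_{t-u}\ge0$, where $y_0=1$ and
$$y_{n+1}=(1-\eta-\eta z)\,y_n+z\eta^2\sum_{i=0}^{n-1}y_{n-1-i}\,y_i.\tag{F6}$$
This is the discrete form of the Marchenko–Pastur equation obtained in [8].

By (F5) and Fatou's lemma, $x=\eta\sum_ny_n(1-\eta)^{-n-1}$ is finite. Multiplying (F6) by $(1-\eta)^{-n-1}$ and summing over $n$ gives $z\,x(1-x)=1$. This requires $z\ge4$, a contradiction.

**Proof of part (a) –** We have shown that $\bar\lambda_{t_*}<1$ for some $t_*$. By (F1), there is $\epsilon_0>0$ such that w.h.p. $\lambda_t\le1-\epsilon_0$ for all $t\ge t_*$. If $T$ is the support of $f(t)$, then $\|G_T-I\|\ge\epsilon_0$. Lemma 1(1) gives $|T|\ge c_*M$. For large $t$ we have $T\subset S$, so $|S|\ge c_*M$.

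To bound $\Omega$, keep only $\lfloor\epsilon_1N\rfloor$ of the support vectors, with $\epsilon_1>0$ small. By Lemma 1(1) and (A1), $\Omega\le(2/3)^{\lfloor\epsilon_1N\rfloor}$. Decreasing $c_*$ if necessary gives (a).

**Proof of part (b) –** Choose the same $L$ for all $\alpha\le\alpha_c$. Genericity gives $|S|\le N$. Suppose that $|S|<(1-\epsilon)N$. By Lemma 1(5), $\lambda_t\ge\delta'^2$ for large $t$, and hence for all $t$ by monotonicity. Then (F1) gives, w.h.p.,
$$|w(\infty)|\le|w(0)|+\eta\sqrt L\sum_t|f(t)|\le|w(0)|+\frac{\sqrt L\,|f(0)|}{\delta'^2}\le C_1\sqrt N,$$
where $C_1$ does not depend on $\alpha$. By (4), $\alpha_c(\kappa/C_1)<\alpha_c$. For $\alpha$ between these two values, this contradicts Lemma 1(4). ∎
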